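# Exact Competitive Ratios for Probing Ranked Hypotheses with Unreliable Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a ranked list of hypotheses, exactly one of which is true, and an unreliable test that can be applied to any of them repeatedly. Test outcomes are independent, come from a finite set, and have known distributions. Damaschke showed that, under false negatives of probability $\epsilon$, a true hypothesis of rank $r$ can be found with $(1+2\sqrt\epsilon+O(\epsilon))r$ expected tests, and he asked whether this ratio is optimal. We prove that it is: the exact optimum for an unbounded list, even for randomized strategies, is $(1+\sqrt\epsilon)/(1-\sqrt\epsilon)$. More generally, we determine the optimal ratio for every informative test of this kind, including tests with false positives. If a wrong answer is tolerated with probability $\delta>0$, the ratio for large ranks is $(1-\delta)\rho$, where $\rho$ is given by an explicit series. For symmetric tests, $\rho$ is the inverse squared Hellinger distance of the two outcome distributions. For lists of $n$ hypotheses, counting the tests spent on false hypotheses, we also obtain the exact coefficient of the correction term $1/\ln^2 n$. Finally we give the tight factors by which unreliable tests increase the minimax search cost in Damaschke's inference model.

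**Keywords:** searching, ranking, unreliable tests, competitive ratio, lower bound, Hellinger distance, random walk

## 1 Problem Statement

A Searcher has a list of hypotheses $1,2,3,\ldots$ and wants to identify the only true one, the *target*. With a reliable test, a target of rank $r$ is reached after $r$ tests. With an unreliable test, a rejected hypothesis may still be the target, so the Searcher has to divide the effort between new hypotheses and old ones. We ask by what factor this increases the cost. Two cases are of particular interest:

- *False negatives.* A false hypothesis is always rejected, and the target is rejected with probability $\epsilon$, where $0<\epsilon<1$.
- *Two-sided errors.* Every answer is wrong with probability $\epsilon$, where $0<\epsilon<1/2$.

For false negatives, Theorem 1 of [3] achieves the factor $1+2\sqrt\epsilon+O(\epsilon)$. Its optimality is listed there as an open question. False positives are treated in [3] only by the suggestion to repeat positive tests. Our method applies to any test with finitely many outcomes, so we state the problem in that form.

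**Unreliable Probing**
Two known distributions $P\ne Q$ on a finite set of outcomes are given. A test of the target returns an outcome drawn from $Q$, and a test of any other hypothesis returns an outcome drawn from $P$. All outcomes are independent. Identify the target, with error probability at most $\delta$, so that the expected number of tests is as small as possible relative to its unknown rank.

A *strategy* assigns to every history of tests and outcomes a probability distribution on the next action. An action either tests a hypothesis, or stops and declares a hypothesis to be the target. This covers all adaptive randomized algorithms. A strategy is *$\delta$-correct* if, for every target, it stops almost surely and errs with probability at most $\delta$.

Let $T$ be the number of tests, and let $W\le T$ be the number of tests of false hypotheses. We write $E_r$ for expectation when $r$ is the target. The *competitive ratio* of a strategy for the infinite list is $\limsup_{r\to\infty}E_rT/r$. Constants hidden in $O$-notation may depend on $P$ and $Q$.

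The answer is expressed in terms of likelihood ratios. For an outcome $\omega$ let $\ell(\omega)=Q(\omega)/P(\omega)\in[0,\infty]$, where outcomes impossible under both distributions are discarded. For independent outcomes $\omega_1,\omega_2,\ldots$ of one hypothesis define

$$L_0=1,\qquad L_k=\ell(\omega_1)\cdots\ell(\omega_k),\qquad M_k=\min(L_0,\ldots,L_k).$$

Unless indicated otherwise, these outcomes are drawn from $P$. For $s>0$ put

$$\Phi(s)=\sum_{k\ge0}E[M_k^s],\qquad\text{and let}\qquad \rho=\frac{\Phi(1/2)^2}{\Phi(1)},\qquad v=(\ln\Phi)''(1/2). \tag{1}$$

The series converges. Indeed, for $s<1$ we have $E[M_k^s]\le (E[\ell^s])^k$ with $E[\ell^s]<1$ by Hölder's inequality, and $M_k\le1$ settles the case $s\ge1$. We also use

$$B=\sum_\omega\sqrt{P(\omega)Q(\omega)}<1,\qquad E[L_k^{1/2}]=E_Q[L_k^{-1/2}]=B^k. \tag{2}$$

The number $1-B$ is the squared Hellinger distance of $P$ and $Q$.

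Our main result is that no $\delta$-correct strategy has a competitive ratio below $(1-\delta)\rho$, and that this bound is tight for every $\delta>0$. In the two cases above,

$$\rho=\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\qquad\text{and}\qquad\rho=\frac1{1-2\sqrt{\epsilon(1-\epsilon)}},$$

respectively. For false negatives the bound is attained with $\delta=0$, which answers the question from [3].

Section 2 evaluates $\rho$, gives the matching strategy, and reviews earlier work. Section 3 proves the lower bound, apart from the construction of a hard distribution of targets, which follows in Section 4. Section 5 treats finite lists and the consequences for the ranking problem of [3]. Section 6 lists some open questions.

## 2 Illustrations and Discussion

Take false negatives with $\epsilon=1/4$. The test sequence of [3] is then $1,1,2,1,3,2,4,1,\ldots$ It visits hypothesis $r$ at the times $(2r-1)2^k$ and needs $3r-3/2$ expected tests. The obvious attempt at a lower bound is to draw the target uniformly from the first $n$ ranks. Against this distribution, cyclic testing needs about $5n/6$ tests, while the average rank is about $n/2$. This proves a ratio of only $5/3$. The true value is 3, and to prove it we must spread the target over many orders of magnitude.

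For false negatives in general we have $M_k=\epsilon^k$, hence

$$\Phi(s)=\frac1{1-\epsilon^s},\qquad \rho=\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon},\qquad v=\frac{\sqrt\epsilon\,\ln^2\epsilon}{(1-\sqrt\epsilon)^2}.$$

The bound computed in the proof of Theorem 1 of [3] equals this $\rho$ whenever $1/\sqrt\epsilon$ is an integer. For those $\epsilon$, our lower bound shows that the sequence of [3] has exactly the optimal ratio.

For other tests the running minimum can be eliminated from (1). Call a test *symmetric* if some permutation of the outcomes exchanges $P$ and $Q$.

**Proposition 1** *For every test,*

$$\ln\rho=\sum_{k\ge1}\frac1k\,E\Big[2\sqrt{\min(1,L_k)}-\min(1,L_k)\Big].$$

*For a symmetric test, $\rho=1/(1-B)$.*

**Proof.** Spitzer's identity [12] says that a real random walk $S_k$ with independent, identically distributed steps satisfies, for $s>0$ and $0\le z<1$,

$$\sum_{k\ge0}z^kE\big[e^{-s\max(0,S_1,\ldots,S_k)}\big]=\exp\sum_{k\ge1}\frac{z^k}{k}E\big[e^{-s\max(0,S_k)}\big].$$

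Apply it to $S_k=-\ln L_k$. If $\ell$ takes the value 0, replace this value by a positive one tending to 0 and use dominated convergence. Letting $z\uparrow1$ gives $\ln\Phi(s)=\sum_{k\ge1}E[\min(1,L_k)^s]/k$, and the first formula follows.

The $k$th expectation in that formula equals

$$P(L_k\ge1)+2E[\sqrt{L_k};L_k<1]-Q(L_k<1).$$

For a symmetric test we have $Q(L_k<1)=P(L_k>1)$ and $E[\sqrt{L_k};L_k<1]=E[\sqrt{L_k};L_k>1]$. The expression then reduces to $E\sqrt{L_k}=B^k$. Thus $\ln\rho=\sum_k B^k/k=-\ln(1-B)$. $\diamond$

For instance, two-sided errors with $\epsilon=1/4$ give $\rho=4+2\sqrt3\approx7.46$, compared to 3 for false negatives alone.

Next we describe the strategy that the lower bound will match. Fix positive weights $w_j$, tending to 0 if the list is infinite. Let $L^{(j)}$ be the likelihood ratio of the outcomes seen so far on hypothesis $j$, and call $w_jL^{(j)}$ its *score*. The *greedy strategy* stops and declares $j$ as soon as $L^{(j)}\ge j(j+1)/\delta$. Until then it tests a hypothesis of maximum score, breaking ties by index. For false negatives we also permit $\delta=0$, which means stopping at the first positive answer.

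We imagine that an infinite sequence of outcomes is drawn in advance for every hypothesis. On a false hypothesis $j$, the sequence $L_k$ is a nonnegative supermartingale. It therefore reaches the threshold with probability at most $\delta/(j(j+1))$, and the total error probability is at most $\delta$. For $0<\delta<1$, by (2) and Markov's inequality, the expected number of tests of the target $r$ is at most

$$\sum_{k\ge0}Q\Big(L_k<\frac{r(r+1)}\delta\Big)\le\sum_{k\ge0}\min\Big(1,\;B^k\sqrt{\frac{r(r+1)}\delta}\Big)=O\Big(\log\frac{2r}\delta\Big). \tag{3}$$

For false negatives it is at most $1/(1-\epsilon)$. Hence the greedy strategy is $\delta$-correct whenever all $E_rW$ are finite. To bound $W$ we need to know how low the score of the target can fall.

**Lemma 2** *Under $Q$, the variable $M=\inf_kL_k$ is almost surely positive, and $E_Q[M^{-1/2}]=\Phi(1/2)/\Phi(1)$.*

**Proof.** Let $R_k$ be the event that $k$ is a *record*, meaning that $L_k<L_i$ for all $i<k$. Time 0 is always a record. Let $\sigma$ be the first $k$ with $L_k<1$. By (2), $\mu=E\sigma\le\sum_kB^k<\infty$. After a record of positive value, the running minimum keeps this value for an independent time distributed as $\sigma$. Hence

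$$\Phi(s)=\mu\sum_{k\ge0}E[L_k^s;R_k].$$

Under $Q$, equation (2) implies $\sum_kL_k^{-1/2}<\infty$ and thus $L_k\to\infty$ almost surely. So there is a last record, and its value is $M>0$. A given record is the last one with probability $\beta=Q(\sigma=\infty)$, independently of the past. Changing the measure from $Q$ to $P$ gives

$$E_Q[M^{s-1}]=\beta\sum_{k\ge0}E_Q[L_k^{s-1};R_k]=\beta\sum_{k\ge0}E[L_k^s;R_k]=\frac\beta\mu\Phi(s).$$

The case $s=1$ shows $\beta/\mu=1/\Phi(1)$. Now take $s=1/2$. $\diamond$

**Theorem 3** *Let $0<\delta<1$. On a finite or infinite list, the greedy strategy with $w_j=1/j^2$ is $\delta$-correct and satisfies, for all $r$,*

$$E_rW\le\rho r\qquad\text{and}\qquad E_rT\le\rho r+O(\log(2r/\delta)).$$

*For false negatives and $\delta=0$, it is 0-correct and satisfies $E_rT\le\rho r$.*

**Proof.** Let $M$ be the overall minimum of the target's sequence. The score of the target is always at least $M/r^2$. A false hypothesis $j$ can therefore receive its $(k+1)$st test only if its own running minimum satisfies $M_k/j^2\ge M/r^2$. Take $M_k$ and $M$ independent, drawn under $P$ and $Q$, respectively. Then Lemma 2 yields

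$$E_rW\le\sum_{k\ge0}\sum_{j\ge1}\Pr\Big(j\le r\sqrt{M_k/M}\Big)\le r\sum_{k\ge0}E[M_k^{1/2}]\,E_Q[M^{-1/2}]=\rho r.$$

Adding (3) gives the bound on $E_rT$. The terms with $j=r$ in the double sum were not needed for $W$. For false negatives they add up to $\sum_k\Pr(M\le\epsilon^k)=1/(1-\epsilon)$, which pays for the tests of the target. $\diamond$

The Searcher can also *quit*: declare an arbitrary hypothesis immediately with probability $\delta-\delta'$, and otherwise run a $\delta'$-correct strategy. The result is $\delta$-correct, and all expected costs are multiplied by $1-\delta+\delta'$. Letting $\delta'\to0$ gives competitive ratios arbitrarily close to $(1-\delta)\rho$.

We close this section with related work. Search with false negatives and a known prior is classical, and the optimal rule is due to Blackwell (see [10]). The minimax version, with a hidden object in one of $n$ boxes, is studied in [2] and surveyed in [8]. Its payoff is the search time itself, not the ratio to a rank. Ordered lists with a cost relative to the rank appear in [6], where the difficulty is a lack of coordination among several searchers. Query complexity under two-sided noise was studied, up to constant factors, in [4].

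The greedy rule is not new. For bandits with one distinguished arm, a known prior and a fixed horizon, its optimality was proved by Feldman [5] for two arms and by Rodman [11] for many arms. Chandrasekaran and Karp [1] prove a related result for finding a biased coin when the coins are independent. Lemma 5 below is a quantitative relative of the Feldman–Rodman theorem: it gives the value explicitly and accounts for stopping with errors. Writing such a value as an integral of a product of one-arm quantities is in the spirit of Whittle [13].

Series of Spitzer type occur in sequential testing, e.g., in [9]. Nearly scale-invariant target distributions are a standard source of lower bounds in competitive search, as in [7]. The sine functions in Sections 4 and 5 come from the theory of truncated convolution operators and of finite sections of Hardy-type inequalities [14]. We are not aware of an earlier matching lower bound for Unreliable Probing, or of an earlier appearance of the ratio (1).

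## 3 A Lower Bound for All Strategies

We assign weights to the possible targets and bound the weighted sum of the costs. The main observation is that this sum is governed by a potential that splits over *pairs* of hypotheses.

For $z\ge0$ let $N(z)=\sum_{k\ge0}P(zM_k>1)$. This is the expected number of tests of a false hypothesis until $zL_k\le1$. From the definition,

$$N(z)=0\ \ (z\le1),\qquad N(z)=1+E\,N(z\ell)\ \ (z>1),\qquad\int_0^\infty N(y/t)\,dt=y\,\Phi(1). \tag{4}$$

By (2) we also have $N(z)\le\sum_k\min(1,B^k\sqrt z)=O(1+\ln z)$ for $z\ge1$. Let $(M'_l)$ be an independent copy of $(M_k)$. For $x,y\ge0$ define

$$V(x,y)=\frac1{\Phi(1)}\sum_{k,l\ge0}E\min(xM_k,yM'_l)=\frac1{\Phi(1)}\int_0^\infty N(x/t)N(y/t)\,dt. \tag{5}$$

For a nonnegative vector $w=(w_1,\ldots,w_n)$ put $V(w)=\sum_{i<j}V(w_i,w_j)$ and $|w|=\sum_iw_i$. We abbreviate $\tau=V(1,1)$.

**Lemma 4** *The function $V$ is symmetric, monotone, homogeneous of degree 1, and superadditive. Moreover, $V(x,y)\le\rho\sqrt{xy}$ and $V(n,1)=O(\log 2n)$, and*

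$$V(x,y)-E\,V(x\ell,y)\le y,\qquad\text{with equality if }x\ge y. \tag{6}$$

**Proof.** The first four properties are inherited from the minimum in (5). Bounding the minimum by the geometric mean gives $V(x,y)\le\rho\sqrt{xy}$. The logarithmic bound on $N$ gives

$$V(n,1)=O\Big(\int_0^1(1+\ln(n/t))(1+\ln(1/t))\,dt\Big)=O(\log 2n).$$

The left-hand side of (6) equals

$$\frac1{\Phi(1)}\int_0^y\big(N(x/t)-E\,N(x\ell/t)\big)\,N(y/t)\,dt.$$

By (4), the first factor of the integrand is always at most 1, and it equals 1 for $t<x$. The integral in (4) now gives both assertions. $\diamond$

**Lemma 5** *Let $w_1,\ldots,w_n\ge0$ be weights on any $n$ hypotheses of a finite or infinite list, and index these hypotheses by $1,\ldots,n$.*

*(a) Every $\delta$-correct strategy, $0\le\delta<1$, satisfies*

$$\sum_rw_rE_rW\ge(1-\delta)V(w)-O(|w|\log 2n).$$

*(b) If the list consists of these $n$ hypotheses and all weights are positive, then the greedy strategy satisfies $\sum_rw_rE_rW\le V(w)$.*

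**Proof.** A *node* is a history together with a next action. To every history and every node we attach a vector $x$, where $x_r$ is $w_r$ times the probability of getting there when $r$ is the target. The empty history has the vector $w$. The choice of an action does not depend on the target. Hence it splits the vector of a history into proportional parts, which preserves the sum of the $V$-values.

Consider a node with vector $x$ that tests hypothesis $i$, and define its *cost* as $\sum_{j\ne i}x_j$. If $i$ carries no weight, we read $x_i=0$. Outcome $\omega$ multiplies $x_i$ by $Q(\omega)$ and every other coordinate by $P(\omega)$. Sum the $V$-values over all outcomes. By homogeneity and $V(\cdot,0)=0$, a pair not containing $i$ keeps its contribution, while the contribution of a pair $\{i,j\}$ becomes $E\,V(x_i\ell,x_j)$. By (6), the potential decreases by at most the cost of the node. It decreases by exactly the cost if $x_i$ is a largest coordinate.

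Let $A_t$ be the set of testing nodes after exactly $t$ tests, and let $c_t$ be their total cost. Let $Z_t$ be the set of stopping nodes after at most $t$ tests. Then $\sum_tc_t=\sum_rw_rE_rW$, and induction on $t$ gives

$$V(w)\le c_0+\cdots+c_{t-1}+\sum_{A_t}V(x)+\sum_{Z_t}V(x). \tag{7}$$

At every reachable testing node of the greedy strategy, all likelihood ratios are finite and $x$ is proportional to the vector of scores. So (7) is an equation for this strategy, and (b) follows.

For (a) we may assume $\sum_tc_t<\infty$. In every pair, at least one hypothesis is not the one being tested. Hence a testing node of cost $c$ has $V(x)\le\rho n^2\sqrt{|x|c}$. Since $\sum_{A_t}|x|\le|w|$, the Cauchy–Schwarz inequality yields

$$\sum_{A_t}V(x)\le\rho n^2\sqrt{|w|c_t}\longrightarrow0\qquad(t\to\infty).$$

It remains to bound the potential left in the stopping nodes. Let $y^i$ be the sum of the vectors of all nodes that declare $i$. Let $\hat y^i$ be the same vector with coordinate $i$, if present, replaced by 0. Correctness implies $\sum_i\hat y^i\le\delta w$ in every coordinate. Superadditivity and monotonicity give

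$$\begin{aligned}\sum_{Z_t}V(x)\le\sum_iV(y^i)&=\sum_iV(\hat y^i)+\sum_{i=1}^n\sum_{j\ne i}V(y^i_i,y^i_j)\\&\le V(\delta w)+V(n|w|,\delta|w|)\\&\le\delta V(w)+|w|\,V(n,1).\end{aligned}$$

Insert this into (7), let $t\to\infty$, and apply Lemma 4. $\diamond$

We now need weights whose potential is large compared to the weighted sum of the ranks.

**Lemma 6** *For all sufficiently large $n$ there are weights $w_1\ge\cdots\ge w_n\ge0$, not all zero, such that, as $n\to\infty$,*

$$V(w)\ge\rho\Big(1-\frac{\pi^2v+o(1)}{4\ln^2n}\Big)\sum_rrw_r\qquad\text{and}\qquad|w|=O\big((\ln n)^{-7/2}\big)\sum_rrw_r.$$

The construction is the subject of the next section. Given the lemma, the main result follows quickly.

**Theorem 7** *Let $0\le\delta<1$. Every $\delta$-correct strategy for the infinite list satisfies*

$$\limsup_{r\to\infty}\frac{E_rW}r\ge(1-\delta)\rho.$$

*For $\delta>0$, the infimum of the competitive ratios of $\delta$-correct strategies is exactly $(1-\delta)\rho$. For false negatives and $\delta=0$, the optimal competitive ratio is $(1+\sqrt\epsilon)/(1-\sqrt\epsilon)$.*

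**Proof.** Suppose that $E_rW\le\lambda r$ for all $r>K$. Put the weights of Lemma 6 on the hypotheses $K+1,\ldots,K+n$. As $n\to\infty$,

$$\sum_rw_rE_{K+r}W\le\lambda\Big(\sum_rrw_r+K|w|\Big)=(\lambda+o(1))\sum_rrw_r.$$

By Lemmas 5(a) and 6, the left-hand side is at least $((1-\delta)\rho-o(1))\sum_rrw_r$. Thus $\lambda\ge(1-\delta)\rho$. The other assertions follow from $T\ge W$, Theorem 3, and quitting. $\diamond$

## 4 Construction of the Weights

In this section we prove Lemma 6. We first express $V(w)$ as the squared norm of a convolution, on a logarithmic scale. Then we choose weights that correspond to a slowly varying function, whose norm the convolution hardly reduces.

Norms and inner products are those of $L^2(\mathbb R)$. For any weight vector $w$ define

$$f(t)=|\{r:w_r>t\}|,\qquad g(x)=e^{-x/2}f(e^{-x}).$$

We call $g$ the *profile* of $w$. Substituting $t=e^{-x}$ gives $|w|=\int g(x)e^{-x/2}dx$ and

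$$\|g\|^2=\int_0^\infty f(t)^2dt=\sum_{i,j}\min(w_i,w_j)\le\sum_{i,j}w_{\max(i,j)}=2\sum_rrw_r-|w|. \tag{8}$$

Equality holds if the weights are nonincreasing.

Let $\xi\ge0$ be a random variable whose distribution is defined by

$$E\,h(\xi)=\frac1{\Phi(1/2)}\sum_{k\ge0}E\big[\sqrt{M_k}\,h(-\ln M_k);\,M_k>0\big]$$

for nonnegative functions $h$. Then $Ee^{a\xi}=\Phi(1/2-a)/\Phi(1/2)$ is finite for $a<1/2$, and $\xi$ has variance $v$. Let $\zeta$ be the difference of two independent copies of $\xi$. It is symmetric, with $E\zeta^2=2v$. For any $g\in L^2(\mathbb R)$ define the *defect*

$$D(g)=\|g\|^2-\|E\,g(\cdot-\xi)\|^2=\|g\|^2-E\langle g,g(\cdot+\zeta)\rangle=\tfrac12E\|g-g(\cdot+\zeta)\|^2.$$

These expressions show that $\sqrt D$ is a seminorm and that $D(g)\le\|g\|^2$. If $g$ is Lipschitz with compact support, then $\|g-g(\cdot+a)\|\le|a|\,\|g'\|$, and so

$$D(g)\le v\|g'\|^2. \tag{9}$$

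Return to the profile $g$ of $w$. With $f(\infty)=0$ we have $\sum_rN(w_r/t)=\sum_kE\,f(t/M_k)$. At $t=e^{-x}$ this equals $e^{x/2}\,\Phi(1/2)\,E\,g(x-\xi)$. Square and integrate over $t$. By (5), the result is

$$2V(w)+\tau|w|=\sum_{i,j}V(w_i,w_j)=\rho\,\big(\|g\|^2-D(g)\big). \tag{10}$$

In view of (8) and (10), we want a profile with small defect. For large $n$ set

$$A=\ln^3n,\qquad\Lambda=2\ln(n/A)=(2+o(1))\ln n.$$

Let $g_0(x)=A\sin(\pi x/\Lambda)$ on $[0,\Lambda]$, and $g_0(x)=0$ elsewhere. Then $\|g_0\|^2=A^2\Lambda/2$, and (9) gives $D(g_0)\le v(\pi/\Lambda)^2\|g_0\|^2$.

The function $g_0$ is not itself a profile, since $f$ must be monotone and integer-valued. We therefore put

$$\psi(x)=\Big\lfloor\max_{x'\le x}e^{x'/2}g_0(x')\Big\rfloor.$$

This function is nondecreasing, with values between 0 and $Ae^{\Lambda/2}=n$. Let $w_r=\exp(-\inf\{x:\psi(x)\ge r\})$, where $w_r=0$ if the set is empty. These weights are nonincreasing, and their profile is $g(x)=e^{-x/2}\psi(x)$ except at finitely many points.

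*Claim:* $\|g-g_0\|=O(\Lambda^{-3/2})\,\|g_0\|$.

Assume the Claim for now. Then

$$\sqrt{D(g)}\le\sqrt{D(g_0)}+\|g-g_0\|\le\Big(\frac{\pi\sqrt v}\Lambda+O(\Lambda^{-3/2})\Big)\|g\|,$$

and consequently

$$D(g)\le\frac{\pi^2v+o(1)}{4\ln^2n}\,\|g\|^2.$$

Since $g$ vanishes for $x<0$, the Cauchy–Schwarz inequality gives $|w|\le\|g\|$. As $\|g\|=\Theta((\ln n)^{7/2})$, we get $|w|=O((\ln n)^{-7/2})\|g\|^2$. Inserting these estimates into (10) and into (8), which holds with equality, yields both assertions of Lemma 6.

Finally we prove the Claim. The derivative of $e^{x/2}\sin(\pi x/\Lambda)$ has the sign of $\sin(\pi x/\Lambda)+(2\pi/\Lambda)\cos(\pi x/\Lambda)$. This is nonnegative on $[0,\Lambda/2]$. It is also nonnegative at $x=\Lambda-d$ for $2\le d<\Lambda/2$, because $\tan(\pi d/\Lambda)\ge2\pi/\Lambda$. So on $[0,\Lambda-2]$ the maximum in $\psi$ is attained at $x'=x$, and $|g(x)-g_0(x)|\le e^{-x/2}$ there.

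On $[\Lambda-2,\Lambda]$ we have $g_0\le2\pi A/\Lambda$. Hence, for all $x\ge\Lambda-2$, both $g(x)$ and $g_0(x)$ lie between 0 and $(2\pi A/\Lambda)e^{(\Lambda-x)/2}$. Altogether,

$$\|g-g_0\|=O(1+A/\Lambda)=O(\Lambda^{-3/2})\|g_0\|.\qquad\diamond$$

## 5 Further Properties of the Optimal Ratio

A finite list permits a somewhat better ratio, because no effort is needed for ranks beyond $n$. To determine the gain, we show that the weights of Section 4 are optimal up to the $o(1)$ term.

**Lemma 8** *There is a sequence $\eta_n=(\pi^2v-o(1))/(4\ln^2n)$ such that the profile $g$ of every vector of $n$ positive weights satisfies $D(g)\ge\eta_n\|g\|^2$.*

**Proof.** Let $n$ be large. Scaling the weights only translates and scales $g$, so we may assume $\max_rw_r=1$. Then $g(x)=0$ for $x\le0$, and $e^{-x/2}\le g(x)\le ne^{-x/2}$ for $x>0$. In particular, $\|g\|\ge1$.

This time put $b=\sqrt{\ln n}$, $\Lambda=2\ln n+b$ and $I=[0,\Lambda]$. Let $g_1$ equal $g$ on $I$ and 0 elsewhere. Then $\|g-g_1\|\le e^{-b/2}\|g\|$. The properties of the seminorm $\sqrt D$ give $|D(g)-D(g_1)|\le2e^{-b/2}\|g\|^2$. As $e^{-b/2}=o(\Lambda^{-2})$, it suffices to prove the assertion for $g_1$.

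Let $\theta=\pi/(\Lambda+2b)$ and $\varphi(x)=\sin(\theta(x+b))$. We have $\varphi\ge1/\Lambda$ on $I$ and $\varphi\ge0$ on $[-b,\Lambda+b]$. By the symmetry of $\zeta$, every $x\in I$ satisfies

$$E[\varphi(x+\zeta);\,x+\zeta\in I]\le E\,\varphi(x+\zeta)+\Pr(|\zeta|>b)\le\kappa\,\varphi(x),$$

where $\kappa=E\cos(\theta\zeta)+\Lambda\Pr(|\zeta|>b)$. For $x,x'\in I$ we have

$$2g_1(x)g_1(x')\le g_1(x)^2\frac{\varphi(x')}{\varphi(x)}+g_1(x')^2\frac{\varphi(x)}{\varphi(x')}.$$

Set $x'=x+\zeta$, integrate over those $x$ for which both points lie in $I$, and take expectations. The two terms on the right contribute equally. Thus $E\langle g_1,g_1(\cdot+\zeta)\rangle\le\kappa\|g_1\|^2$, that is, $D(g_1)\ge(1-\kappa)\|g_1\|^2$.

Since $Ee^{\xi/4}<\infty$, we have $\Pr(|\zeta|>b)=O(e^{-b/4})$ and $E\cos(\theta\zeta)=1-v\theta^2+O(\theta^4)$. Hence $1-\kappa=(\pi^2v-o(1))/(4\ln^2n)$. None of the error terms depends on $w$. $\diamond$

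**Theorem 9** *Fix the test and $0<\delta<1$. As $n\to\infty$, the infimum of $\max_{r\le n}E_rW/r$ over all $\delta$-correct strategies for $n$ hypotheses is*

$$(1-\delta)\,\rho\,\Big(1-\frac{\pi^2v+o(1)}{4\ln^2n}\Big).$$

*For false negatives with fixed $\epsilon$, the infimum of $\max_{r\le n}E_rT/r$ over all 0-correct strategies is*

$$\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\,\Big(1-\frac{(\pi^2+o(1))\sqrt\epsilon\,\ln^2\epsilon}{4(1-\sqrt\epsilon)^2\ln^2n}\Big).$$

**Proof.** We have $\max_rE_rW/r\ge\sum_rw_rE_rW/\sum_rrw_r$. So both lower bounds follow from Lemmas 5(a) and 6 and from $T\ge W$. The error term of Lemma 5 contributes only $O((\ln n)^{-5/2})$ to this ratio.

For the upper bounds let $\rho_n=\rho(1-\eta_n)$. By Lemma 5(b), Lemma 8, (8) and (10), the greedy strategy for any positive weights satisfies

$$\sum_rw_rE_rW\le V(w)\le\tfrac12\rho_n\|g\|^2\le\rho_n\sum_rrw_r. \tag{11}$$

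Fix $0<\delta'<\delta$. Let $C\subseteq\mathbb R^n$ be the convex set of all finite cost vectors $(E_rW)_{r\le n}$ of $\delta'$-correct strategies. Suppose that, for some $\lambda>\rho_n$, the set $C$ does not meet the open convex set $\{c:c_r<\lambda r\text{ for all }r\}$. A separating hyperplane gives a nonzero $w\ge0$ with $\sum_rw_rc_r\ge\lambda\sum_rrw_r$ for all $c\in C$. This contradicts (11), applied to the weights $w_r+a$ for sufficiently small $a>0$. Hence $\delta'$-correct strategies achieve every ratio above $\rho_n$. Quitting, with $\delta'\to0$, supplies the factor $1-\delta$.

For false negatives, $\tau=(1-\epsilon)\sum_{k,l}\epsilon^{\max(k,l)}=(1+\epsilon)/(1-\epsilon)$. The greedy strategy with $\delta=0$ therefore satisfies

$$\sum_rw_rE_rT\le V(w)+\frac{|w|}{1-\epsilon}\le\tfrac12\big(\rho_n\|g\|^2+|w|\big)\le\rho_n\sum_rrw_r,$$

where the last step uses $\rho_n\ge1$ for large $n$. The same separation argument applies. $\diamond$

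So far the ranking was given. In the Search Cost Minimization problem of [3], target $j$ first causes an observation $k$ with known probability $p_{kj}$. The Searcher sees $k$ and chooses a random ranking of the $n$ hypotheses. Let $u$ be the optimal worst-case expected rank of the target, that is, the optimal value for the costs $c_r=r$.

With unreliable tests, the Searcher need not commit to a ranking. We allow an arbitrary $\delta$-correct strategy for each observation. Let $u_\delta$ be the infimum, over all such choices, of the worst-case expectation of $W$. This expectation includes the random observation, but the error bound is required for each observation separately. In the worst case, the additional freedom does not improve the factor.

**Theorem 10** *Fix the test and $0<\delta<1$. Every instance with $n$ hypotheses satisfies*

$$(1-\delta)\,\tau\,(u-1)-O(\log 2n)\le u_\delta\le(1-\delta)\,\rho\,u.$$

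*Neither $\tau$ nor $\rho$ can be replaced by a better constant, even for instances with $u/\log n\to\infty$.*

**Proof.** For the upper bound, draw a ranking from an optimal strategy for reliable tests, and apply Theorem 3 together with quitting.

For the lower bound, linear programming duality gives a distribution $\alpha$ of targets against which the best choice of rankings costs $u$. Put $w^k_j=\alpha_jp_{kj}$. The best ranking for observation $k$ sorts these weights in decreasing order, and $\sum_k|w^k|=1$. Hence

$$u=1+\sum_k\sum_{i<j}\min(w^k_i,w^k_j).$$

Monotonicity and homogeneity give $V(x,y)\ge\tau\min(x,y)$. Now apply Lemma 5(a) to every $w^k$ and sum.

To see that $\tau$ is tight, take a single observation, so that $u=(n+1)/2$. Relabel the hypotheses uniformly at random and run the greedy strategy with equal weights. By Lemma 5(b), every target has $E_rW\le\tau(n-1)/2=\tau(u-1)$. Quitting gives $u_\delta\le(1-\delta)\tau(u-1)$.

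To see that $\rho$ is tight, let $K=\lceil\ln^2n\rceil$ and use the observations $0,1,\ldots,n$, with

$$p_{0j}=\min(1,K/j),\qquad p_{jj}=1-p_{0j}.$$

Use the natural order after observation 0, and put $j$ first after observation $j$. This shows $u\le K+1$. The first $K$ hypotheses always cause observation 0, so $u\ge(K+1)/2$.

Consider any $\delta$-correct solution with worst-case cost $u'$. Its strategy for observation 0 satisfies $E_jW\le u'/p_{0j}\le u'(j+K)/K$. With the weights of Lemma 6, Lemma 5(a) gives

$$\big((1-\delta)\rho-o(1)\big)\sum_jjw_j\le\frac{u'}K\Big(\sum_jjw_j+K|w|\Big)=(1+o(1))\frac{u'}K\sum_jjw_j.$$

Thus $u_\delta\ge((1-\delta)\rho-o(1))\,u$. $\diamond$

For false negatives we have $\tau=1+2\epsilon+O(\epsilon^2)$, whereas $\rho=1+2\sqrt\epsilon+O(\epsilon)$. So the overhead is linear in $\epsilon$ on some instances, but the square root in [3] is unavoidable on others.

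## 6 Open Questions

**A. Specific open questions:**

Theorem 7 determines the cost only up to $o(r)$. How small can $E_rT-\rho r$ be for false negatives, simultaneously for all large $r$?

The upper bounds in Theorem 9 come from a separation argument and use randomization. For false negatives, can a deterministic test sequence attain the same correction term?

Theorem 10 locates $u_\delta$ between two tight bounds. What is the complexity of computing a nearly optimal strategy for a given instance, when the test is part of the input?

**B. More general questions:**

We assumed one test, with the same behavior and cost on all hypotheses. If the Searcher can choose among several tests, the best choice may depend on the current scores, and the pairwise potential (5) no longer applies directly. It would be interesting to know whether the optimal ratio still has a closed form. The same question arises when changing from one hypothesis to another has a cost of its own.

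## References

[1] K. Chandrasekaran, R. Karp. Finding a most biased coin with fewest flips, arXiv:1202.3639

[2] J. Clarkson, K.Y. Lin, K.D. Glazebrook. A classical search game in discrete locations, arXiv:2103.09310

[3] P. Damaschke. Ranking hypotheses to minimize the search cost in probabilistic inference models, *Discrete Applied Math.* 157 (2009), 1218-1228

[4] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information, *SIAM J. on Computing* 23 (1994), 1001-1018

[5] D. Feldman. Contributions to the "two-armed bandit" problem, *Annals of Math. Statistics* 33 (1962), 847-856

[6] P. Fraigniaud, A. Korman, Y. Rodeh. Parallel Bayesian search with no coordination, *J. of the ACM* 66 (2019)

[7] M.Y. Kao, J.H. Reif, S.R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem, *Information and Computation* 131 (1996), 63-79

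[8] T. Lidbetter. A review of minimum cost box searching games, arXiv:2502.10551

[9] G. Lorden. Nearly-optimal sequential tests for finitely many parameter values, *Annals of Statistics* 5 (1977), 1-21

[10] D. Matula. A periodic optimal search, *American Math. Monthly* 71 (1964), 15-21

[11] L. Rodman. On the many-armed bandit problem, *Annals of Probability* 6 (1978), 491-498

[12] F. Spitzer. A combinatorial lemma and its application to probability theory, *Transactions of the AMS* 82 (1956), 323-339

[13] P. Whittle. Multi-armed bandits and the Gittins index, *J. of the Royal Statistical Society B* 42 (1980), 143-149

[14] H.S. Wilf. *Finite Sections of Some Classical Inequalities*, Springer 1970
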